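# Second-Order Minimax Error of Differentially Private Mechanisms for Statistics with Bounding Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Public bounds on a statistic are commonly enforced by moving out-of-bounds sanitized values to the boundary. For the Laplace mechanism, this lowers the worst-case mean squared error (MSE) by an exponentially small fraction. We determine how much the best $\epsilon$-differentially private mechanism can gain, as the sample size $n\to\infty$ with $\epsilon$ bounded and $n\epsilon\to\infty$.

Let the attributes lie in $[0,1]$, and let $\sigma^2$ be the variance of the optimal additive noise. The minimax MSE is $\sigma^2\{1-(4\pi^2+o(1))\sigma^2\}$ for a proportion or a mean. It is $\sigma^2\{1-(c+o(1))\sigma^{2/3}\}$ for a sample variance ($c\approx9.35$) and for the sample covariance of real-valued attributes ($c\approx2.57$). These constants come from zeros of the Airy function and its derivative. For a fixed number of counts under convex constraints, with neighbors defined by insertion or deletion, the gain is given by the Dirichlet eigenvalue of the constraint set.

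For binary records and counts, the lower bounds cover all private mechanisms. For real-valued records, they cover all private mechanisms that use the data only through the statistic.

***keywords***: bounding constraints, minimax mean squared error, bias, staircase mechanism, Dirichlet eigenvalue, Airy function

## 1 Introduction

A data holder who publishes a statistic must weigh its accuracy against the privacy of the individuals behind it. Differential privacy (DP) fixes the second side of this balance through a budget $\epsilon$ (Dwork et al., 2006). The Laplace mechanism meets the budget by adding noise of scale $\lambda$, the global sensitivity divided by $\epsilon$. Many statistics, including proportions, means, variances and covariances, also have publicly known bounds. Using these bounds costs no privacy, so it is natural to ask how much accuracy they can provide.

Liu (2016) studied two ways of enforcing bounds. The truncated Laplace mechanism redraws the noise until the result is within bounds. The boundary inflated truncated (BIT) mechanism moves the result to the nearest bound. Liu computed the bias of both, proved that their MSE is at most the unconstrained value $2\lambda^2$, and suggested that bounding has little effect on the MSE. Holohan et al. (2020) and Croft et al. (2019) showed that the truncated mechanism generally needs a larger scale to be private, so we take BIT as the benchmark. McGlinchey and Mason (2020) and Zhu et al. (2021) continued the study of bias.

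The leading term of the best possible MSE is understood. For a single count, remapping the geometric mechanism is optimal (Ghosh et al., 2012; Gupte and Sundararajan, 2010). Geng and Viswanath (2016) showed that staircase noise is the best additive noise for a real-valued statistic. Kulesza et al. (2024) obtained the leading constant of the minimax MSE for a bounded mean. That constant is the same as for an unbounded statistic of equal sensitivity, so the value of the bounds lies in the next term.

For a *given* noise distribution, such terms are classical. Levit (1980) and Bickel (1981) found the second-order minimax risk of a bounded normal mean. Berkhin and Levit (1980) and Levit (1985) related such risks to eigenvalue problems, and our upper bounds use their form of estimator. A lower bound under DP must also allow the noise to change, possibly with the value of the statistic. For sums and histograms there is no universally optimal mechanism to which the problem can be reduced (Brenner and Nissim, 2014).

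In this paper, we prove a lower bound that holds over all such choices, and match it. Our findings are as follows.

- For proportions and means, the best relative gain has order $(n\epsilon)^{-2}$. Attaining it forces a particular bias throughout the interior of the range.
- For counts under convex constraints, the gain is proportional to the Dirichlet eigenvalue of the constraint set.
- For variances and covariances, the gain has the larger order $(n\epsilon)^{-2/3}$. The global sensitivities that Liu derived for these statistics are approached only when the statistic is close to zero.

All constants are exact. For real-valued records, the results concern mechanisms that use the data only through the statistic, as Liu's do. For means and variances we remove this restriction when $\epsilon$ tends to zero quickly enough. We are not aware of earlier second-order minimax results for these problems.

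Section 2 reviews the background. Section 3 treats proportions, means and counts, and Section 4 treats variances and covariances. Section 5 discusses what remains open. The proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Differential Privacy

**Definition 1 ($\epsilon$-DP; Dwork et al., 2006).** A mechanism with output $Y$ is $\epsilon$-DP if $\Pr_{\mathbf x}(Y\in Q)\le e^\epsilon\Pr_{\mathbf x'}(Y\in Q)$ for all neighboring data sets $\mathbf x,\mathbf x'$ and all measurable $Q$. It is *statistic-based* for a statistic $s$ if its output law is a measurable function of $s(\mathbf x)$.

Except in Section 3.3, data sets have $n$ records and neighbors differ by the substitution of one record. Attributes are scaled to $[0,1]$. Sample variances and covariances use the divisor $n-1$. The mean, variance and covariance then have global sensitivity $1/n$ (Liu, 2016), so $\lambda=1/(n\epsilon)$.

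### 2.2 Optimal Additive Noise

Let $b=e^{-\epsilon}$. At sensitivity $1/n$, the two-sided geometric noise and the best staircase noise have variances

$$
\sigma_0^2=\frac{2b}{n^2(1-b)^2},\qquad
\sigma_1^2=\frac{b+\{b(1+b)/2\}^{2/3}}{n^2(1-b)^2}, \tag{1}
$$

respectively. Both equal $2\lambda^2\{1+O(\epsilon^2)\}$ as $\epsilon\to0$. Their densities are recalled in Appendix A.

All limits in this paper are taken in the regime

$$
n\to\infty,\qquad 0<\epsilon=\epsilon_n\le\epsilon_{\max},\qquad n\epsilon\to\infty, \tag{2}
$$

where $\epsilon_{\max}$ is any constant. This includes every fixed privacy budget.

## 3 Minimax MSE under Bounding Constraints

### 3.1 Definitions

**Definition 2 (minimax MSE).** For a statistic $s$, let $\mathcal R^{\rm all}$ be the infimum of $\sup_{\mathbf x}\mathrm E\|Y-s(\mathbf x)\|_2^2$ over all $\epsilon$-DP mechanisms. Let $\mathcal R^{\rm stat}$ be the infimum over statistic-based $\epsilon$-DP mechanisms.

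Our lower bounds allow out-of-bounds outputs. The mechanisms in our upper bounds are statistic-based and always respect the bounds.

### 3.2 Univariate Bounding Constraints

By the MSE formula of Liu (2016, Appendix B), the BIT mechanism for a mean has MSE

$$
2\lambda^2\{1-(1+n\epsilon/2)e^{-n\epsilon/2}\}
$$

at $s=1/2$. Its worst-case gain from the bounds is therefore exponentially small. Proposition 1 gives the best possible gain.

**Proposition 1 (minimax MSE and bias for proportions and means).** Assume (2).

**(a)** For the proportion of ones among $n$ binary records,
$$\mathcal R^{\rm all}=\sigma_0^2\{1-(4\pi^2+o(1))\sigma_0^2\}.$$

**(b)** For the mean of $n$ records in $[0,1]$,
$$\mathcal R^{\rm stat}=\sigma_1^2\{1-(4\pi^2+o(1))\sigma_1^2\}.$$

**(c)** Suppose that the worst-case MSE of a sequence of statistic-based $\epsilon$-DP mechanisms has the expansion in (a) or (b). Let $\sigma$ be $\sigma_0$ or $\sigma_1$ accordingly. Then the bias $\beta_n(s)=\mathrm E(Y\mid s)-s$ satisfies
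$$\beta_n(s)/\sigma^2\longrightarrow 2\pi\cot(\pi s)$$
weakly. That is, for each smooth $g$ with compact support in $(0,1)$, the uniform average of $g\beta_n/\sigma^2$ over the possible values of $s$ converges to $\int_0^1 2\pi\cot(\pi s)g(s)\,ds$.

The proof is in Appendix B. The mechanism attaining (a) or (b) first adds geometric or staircase noise to obtain $Y$. It then adds a regularized version of $2\pi\sigma^2\cot(\pi Y)$, and finally moves the result into $[0,1]$.

Part (c) shows that reducing bias and reducing worst-case MSE are conflicting aims. The bias of BIT is exponentially small in the interior of the range. An optimal mechanism must have bias of order $\sigma^2$ there, directed toward the center.

### 3.3 Multivariable Bounding Constraints

Let $\Omega\subset[0,\infty)^r$ be compact and convex with nonempty interior. Its Dirichlet eigenvalue is

$$
\Lambda(\Omega)=\inf_\varphi\frac{\int\|\nabla\varphi\|_2^2}{\int\varphi^2},
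$$

where $\varphi\not\equiv0$ is smooth with compact support in the interior of $\Omega$. Restricting to $\varphi\ge0$ does not change the infimum.

**Proposition 2 (minimax MSE for counts under convex constraints).** Fix $r$ and $\Omega$, and assume (2). Consider all data sets over $r$ categories whose vector of counts lies in $n\Omega$. Two such data sets are neighbors if they differ by the insertion or deletion of one record. For the vector of counts divided by $n$,
$$\mathcal R^{\rm all}=r\sigma_0^2-(4\Lambda(\Omega)+o(1))\sigma_0^4.$$

The proof is in Appendix B. The optimum is reached by post-processing independent geometric noise. Thus dependent or data-adaptive noise gives no improvement at this order.

**Remark 1 (value of an additional constraint).** If each of two counts is known to be at most $n$, then $\Omega$ is the unit square and $\Lambda=2\pi^2$. If their sum is known to be at most $n$, then $\Omega$ is a right isosceles triangle and $\Lambda=5\pi^2$. The joint constraint multiplies the attainable gain by $5/2$.

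## 4 Minimax MSE for Variances and Covariances

Let $a_1=-2.3381\ldots$ and $a_1'=-1.0187\ldots$ be the largest zeros of the Airy function $\mathrm{Ai}$ and of its derivative.

**Proposition 3 (minimax MSE for variances and covariances).** Assume (2).

**(a)** For the sample variance of $n$ binary records,
$$\mathcal R^{\rm all}=\sigma_0^2\{1-(4|a_1|+o(1))\sigma_0^{2/3}\}.$$

**(b)** For the sample variance of $n$ records in $[0,1]$,
$$\mathcal R^{\rm stat}=\sigma_1^2\{1-(4|a_1|+o(1))\sigma_1^{2/3}\}.$$

**(c)** For the sample covariance of $n$ records in $[0,1]^2$,
$$\mathcal R^{\rm stat}=\sigma_1^2\{1-(2^{4/3}|a_1'|+o(1))\sigma_1^{2/3}\}.$$

The proof is in Appendix C. The mechanisms sanitize a function of the statistic and transform back, a device Liu (2016) suggested for sensitivities that are hard to calculate.

The exponent $2/3$ has a simple explanation. One record can move a small variance $s$ by about $(1-2s)/n$, so the hardest values are close to zero. A range of hard values of width $w$ allows a relative gain of order $\sigma^2/w^2$ from shrinkage. It also allows a gain of order $w$ from the lower sensitivity. The two balance at $w\asymp\sigma^{2/3}$.

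For scale, take $\epsilon=1$ and $n=800$, with real-valued records. The leading relative corrections are then about $0.012\%$ for a mean, $3.7\%$ for a covariance and $13\%$ for a variance. These figures evaluate the asymptotic formulas and are not finite-sample guarantees.

**Remark 2 (mechanisms that read real-valued records).** Binary data sets are special cases of real-valued ones. For a mean or a variance, $\mathcal R^{\rm all}$ on $[0,1]^n$ therefore lies between the expressions in parts (a) and (b) of the relevant proposition. Also, $\sigma_0^2$ and $\sigma_1^2$ both equal $2\lambda^2\{1+O(\epsilon^2)\}$. Under (2) it follows that

$$
\begin{aligned}
\text{mean, }\epsilon=o(n^{-1/2}):&\quad \mathcal R^{\rm all}=2\lambda^2\{1-(8\pi^2+o(1))\lambda^2\},\\
\text{variance, }\epsilon=o(n^{-1/4}):&\quad \mathcal R^{\rm all}=2\lambda^2\{1-(2^{7/3}|a_1|+o(1))\lambda^{2/3}\}.
\end{aligned}
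$$

## 5 Discussion

We have determined, to second order and for the stated classes of mechanisms, how far the MSE bound $2\lambda^2$ can be improved in the worst case. The known first step replaces Laplace noise by geometric or staircase noise. The remaining gain is polynomial in $1/(n\epsilon)$, and it is much larger for second moments than for means.

Three questions remain.

1. For real-valued records and fixed $\epsilon$, we have not determined the second-order term for mechanisms that read the individual records. For the covariance, we have not done so in any regime.
2. Proposition 2 does not cover proportion vectors with three or more cells under substitution, or a growing number of cells.
3. We give no rates for the $o(1)$ terms. These would be needed to tune the mechanisms at small sample sizes.

# Appendix

## A Lower Bounds on the Average MSE

Put $N=n\epsilon$ and multiply all statistics by $N$, so that the sensitivity becomes $\epsilon$. We treat two cases together.

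- **Lattice case.** Here $\mathcal X=\epsilon\mathbb Z$, integration over $\mathcal X$ gives each point mass $\epsilon$, and $V=N^2\sigma_0^2$. There is one *basic density*, $q(z)\propto e^{-|z|}$.
- **Continuous case.** Here $\mathcal X=\mathbb R$ and $V=N^2\sigma_1^2$. The *basic densities* are the staircases
$$q(z)\propto\sum_{j\ge0}b^j\,1\{|z|<(j+\gamma)\epsilon\},\qquad 0<\gamma\le1.$$

In both cases $V$ lies between two positive constants. Every basic density is symmetric and satisfies $q(z)\le Ce^{-|z|}$. These constants depend only on $\epsilon_{\max}$.

A family of laws $(P_t)$, indexed measurably by an interval of $\mathcal X$, is *private* if $P_t\le e^\epsilon P_{t'}$ whenever $|t-t'|\le\epsilon$. Adding noise with a basic density gives a private family.

**Lemma A.1.** Let $m_2,m_4$ be the second and fourth moments of a basic density. Exactly one basic density has $m_2=V$; call its fourth moment $m_4^*$. Every basic density satisfies
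$$m_2\ge V,\qquad |m_4-m_4^*|\le C\sqrt{m_2-V}.$$

*Proof.* Only the continuous case needs proof. Let $U=\epsilon(\gamma+G)$, where $\Pr(G=j)=(1-b)b^j$ for $j\ge0$. Integrating the staircase gives
$$m_2=\frac{\mathrm EU^3}{3\mathrm EU},\qquad m_4=\frac{\mathrm EU^5}{5\mathrm EU}.$$

Write $U=\tau+U_0$ with $\tau=\mathrm EU$. The law of $U_0$ does not depend on $\gamma$, and its first five moments are bounded uniformly in $\epsilon$. The parameter $\tau$ ranges over $(\epsilon b/(1-b),\epsilon/(1-b)]$, which lies in a fixed compact subset of $(0,\infty)$. Hence $m_4$ is uniformly Lipschitz in $\tau$. Also,

$$
m_2=\frac{\tau^2}{3}+\mathrm EU_0^2+\frac{\mathrm EU_0^3}{3\tau},\qquad
\mathrm EU_0^2=\frac{\epsilon^2b}{(1-b)^2},\qquad
\mathrm EU_0^3=\frac{\epsilon^3b(1+b)}{(1-b)^3}.
$$

This function of $\tau$ has second derivative at least $2/3$. Its minimizer $\tau^*=(\mathrm EU_0^3/2)^{1/3}$ lies in the stated range, and its minimum is $V$ by (1). Thus $m_2-V\ge(\tau-\tau^*)^2/3$. ∎

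The next lemma lets us test an inequality on basic densities only. The staircase shape is that of Geng and Viswanath (2016). Here it is obtained for weights without any symmetry.

**Lemma A.2.** Let $w$ be bounded and measurable on $\mathcal X$, and suppose that $\mathcal N=\{w<0\}$ is a bounded interval of $\mathcal X$. Suppose that $\int w(t)q(t-c)\,dt\ge0$ for every basic density $q$ and every $c\in\mathcal X$. Then $\int wf\ge0$ for every bounded integrable $f\ge0$ such that
$$f(t)\le e^\epsilon f(t')\quad\text{whenever }|t-t'|\le\epsilon. \tag{A.1}$$

*Proof.* Decomposing $f$ into level sets gives
$$\int wf=\int_b^1\sum_{j\in\mathbb Z}b^j\Big(\int_{\{f>ab^j\}}w\Big)\,da.$$
Fix $a$ and put $A_j=\{f>ab^j\}$. We show that the sum is nonnegative. This is clear if no $A_j$ meets $\mathcal N$. Otherwise define
$$\alpha=\inf\{x+i\epsilon:x\in A_i\cap\mathcal N\},\qquad
\beta=\sup\{x-i\epsilon:x\in A_i\cap\mathcal N\},$$
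where $i$ also varies. Both are finite, since $\mathcal N$ is bounded and $A_i$ is empty for very negative $i$. Let $B_j=[\alpha-j\epsilon,\beta+j\epsilon]\cap\mathcal X$, taken to be empty if the endpoints are reversed. By construction, $A_j\cap\mathcal N\subset B_j$.

Suppose that $t\in B_j$ lies to the right of $\mathcal N$, ignoring the endpoint of $B_j$ in the continuous case. There are $i$ and $x\in A_i\cap\mathcal N$ with $0<t-x\le(j-i)\epsilon$. Iterating (A.1) gives $t\in A_j$. The same argument works to the left of $\mathcal N$.

Hence $w\ge0$ on $A_j\setminus B_j$, and $w<0$ almost everywhere on $B_j\setminus A_j$. It follows that $\int_{A_j}w\ge\int_{B_j}w$.

In the continuous case, $\sum_jb^j1_{B_j}$ is almost everywhere a positive multiple of a translated basic density. In the lattice case, the first nonempty $B_j$ has one or two points. The sum is then a positive multiple of a translated basic density, or of the sum of two adjacent translates. The hypothesis gives $\sum_jb^j\int_{B_j}w\ge0$. ∎

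Lemma A.3 is the main step. It plays the role that the identity of Brown (1971) plays for Gaussian noise.

**Lemma A.3.** Let $\varphi\ge0$ be smooth on $\mathbb R$ and supported in $[x_0,x_1]$. Suppose that $x_1-x_0\le A$ and $|\varphi^{(j)}|\le A$ for $0\le j\le4$. For $h>0$, put
$$I=[x_0/h,x_1/h]\cap\mathcal X,\qquad \omega(t)=\{\varphi(ht)+h\}^2,$$
$$M=h^{-1/4},\qquad \ell(z)=\min(z^2,M^2).$$
For $h\le h_0$, every private family on $I$ with real output $Y$ satisfies
$$\int_I\omega(t)\{\mathrm E_t\ell(Y-t)-V\}\,dt\ \ge\ -4V^2h\int_{\mathbb R}\varphi'^2-Ch^{3/2}.$$
The constants $h_0>0$ and $C$ depend only on $A$ and $\epsilon_{\max}$.

*Proof.* We may assume that $I$ is nonempty.

**Step 1: a comparison function.** Let $\psi(t)=\varphi(ht)+h$, so that $\omega=\psi^2$. Nonnegativity and Taylor's theorem give $\varphi'^2\le2A\varphi$. Since $\psi\ge h$ and $\psi^2\ge h\varphi(ht)$,
$$|\psi^{(j)}|\le C\min(h^j,h^{j/2}\psi),\qquad 1\le j\le4. \tag{A.2}$$
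In particular, $|\omega''|+\psi'^2\le C\min(h^2,h\omega)$ and $|\omega'''|\le Ch^3$. Define
$$\mu=V\omega+\tfrac12(m_4^*-V^2)\omega''-4V^2\psi'^2-C_1h^3,\qquad
w_y(t)=\omega(t)\ell(t-y)-\mu(t).$$
The constant $C_1$ is chosen in Step 2, and $h_0$ is chosen after it.

By (A.2), $\rho=\mu/\omega$ satisfies $\rho=V+O(h)$ and $\rho''=O(h^2)$ uniformly. For small $h$, therefore, $0<\rho<M^2$ and $(t-y)^2-\rho(t)$ is convex in $t$. Thus $w_y$ is bounded and $\{w_y<0\}$ is a bounded interval, for every real $y$.

**Step 2: basic densities.** Let $Z$ have a basic density. We claim that
$$\mathrm Ew_y(c+Z)\ge0\quad\text{for all }c,y. \tag{A.3}$$

Suppose first that $|y-c|>M/2$. On $\{|Z|\le M/4\}$ we have $w_y(c+Z)\ge h^2$ for small $h$. The complement has probability at most $Ce^{-M/4}$, and $w_y\ge-C$ there. This proves (A.3) in this case.

Now suppose that $|y-c|\le M/2$. Replacing $\ell$ by the square changes the expectation by at most $C\,\mathrm E(Z^2;|Z|>M/2)\le h^3$. Write $W_j=\mathrm E\{Z^j\omega(c+Z)\}$. Minimizing the resulting quadratic in $y$ gives
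$$\mathrm E\{\omega(c+Z)\ell(c+Z-y)\}\ge W_2-W_1^2/W_0-h^3.$$

Below, functions without arguments are evaluated at $c$. We use symmetry of $Z$, the bound $\psi\ge h$, and $\psi(c+Z)=\psi+\psi'Z+O(h^2Z^2)$. They give
$$W_1=2m_2\psi\psi'+O(h^2\psi),\qquad \sqrt{W_0}\ge\mathrm E\psi(c+Z)\ge(1-Ch)\psi.$$
Hence $W_1^2/W_0\le4m_2^2\psi'^2+Ch^3$. Taylor's theorem also gives
$$W_2=m_2\omega+\tfrac12m_4\omega''+O(h^3),$$
$$\mathrm E\mu(c+Z)=V\omega+\tfrac12(Vm_2+m_4^*-V^2)\omega''-4V^2\psi'^2-C_1h^3+O(h^3).$$
The constants in these remainders do not depend on $C_1$.

Put $d=m_2-V\ge0$. By Lemma A.1 and (A.2), for small $h$,

$$
\begin{aligned}
\mathrm Ew_y(c+Z)&\ge d\omega+\tfrac12(m_4-m_4^*-Vd)\omega''-4d(m_2+V)\psi'^2+(C_1-C)h^3\\
&\ge \tfrac12d\omega-C\sqrt d\,|\omega''|+(C_1-C)h^3\\
&\ge-C\omega''^2/\omega+(C_1-C)h^3.
\end{aligned}
$$

Since $\omega''^2/\omega\le Ch^3$, a sufficiently large $C_1$ gives (A.3).

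**Step 3: an arbitrary mechanism.** The loss $\ell$ is Lipschitz, so rounding $Y$ to finer and finer grids reduces the lemma to countably many outputs. For an output $y$, let $f_y(t)=P_t(Y=y)$ on $I$. Extend it to $\mathcal X$ by
$$f_y(t)=\sup_{u\in I}f_y(u)\,b^{\lceil|t-u|/\epsilon\rceil}.$$
Privacy shows that this agrees with $f_y$ on $I$. The extension satisfies (A.1) and is monotone on each side of $I$.

Let $t_0,t_1$ be the endpoints of $I$. Beyond $t_i$ we have $f_y(t)\le e^\epsilon f_y(t_i)e^{-|t-t_i|}$, so $f_y$ is integrable. Lemma A.2 and (A.3) give $\int_{\mathcal X}f_yw_y\ge0$. Outside $I$ we have $w_y\le h^2M^2=h^{3/2}$. Therefore
$$\int_If_yw_y\ge-Ch^{3/2}\{f_y(t_0)+f_y(t_1)\}.$$
Summing over $y$ yields
$$\int_I\omega\,\mathrm E_t\ell(Y-t)\ge\int_I\mu-Ch^{3/2}.$$

Finally, $\int_I(\mu-V\omega)=-4V^2h\int\varphi'^2+O(h^2)$, because $\omega''$ has Lebesgue integral zero. In the lattice case, the sums of $\omega''$ and $\psi'^2$ differ from their integrals by at most $\epsilon$ times their total variations, which are $O(h^2)$. ∎

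**Lemma A.4.** Fix $\varphi,x_0,x_1$ as in Lemma A.3 and a continuous function $k$. Let $h\to0$. Suppose that $J=J_h$ is continuously differentiable on $[x_0/h,x_1/h]$, with
$$J'(t)=1+Vh^2k(ht)+o(h^2)$$
uniformly. For a private family on $I$, put $R(t)=\mathrm E_t\{Y-J(t)\}^2$. If $\sup_IR\le V+o(1)$, then
$$h\int_I\omega(R-V)\ge V^2h^2\Big\{\int(2k\varphi^2-4\varphi'^2)-o(1)\Big\}.$$

*Proof.* Move $Y$ to the nearest point in the range of $J$, and apply $J^{-1}$ to obtain $\hat t$. Since $hM\to0$,
$$|Y-J(t)|\ge\{1+Vh^2k(ht)-o(h^2)\}\min(|\hat t-t|,M).$$
Thus $\mathrm E_t\ell(\hat t-t)\le\{1-2Vh^2k(ht)+o(h^2)\}R(t)$. Lemma A.3, applied to $\hat t$, gives
$$h\int_I\omega(R-V)\ge2Vh^3\int_I\omega(t)k(ht)R(t)\,dt-4V^2h^2\int\varphi'^2-o(h^2).$$
The right side is $O(h^2)$. Together with $R\le V+o(1)$, this implies $h\int_I\omega|R-V|\to0$. We may therefore replace $R$ by $V$ on the right, which proves the lemma. ∎

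## B Proofs of Propositions 1 and 2

We keep the units of Appendix A and take $h=1/N$, so that $Vh^2=\sigma^2$. In Proposition 1, set $r=1$ and $\Omega=[0,1]$, for which $\Lambda(\Omega)=\pi^2$. In these units, the claimed minimax MSE is
$$rV-(4\Lambda(\Omega)+o(1))V^2h^2.$$

**Upper bounds.** Let $Z$ have independent coordinates, each with the basic density of variance $V$. Then $t+Z$ is $\epsilon$-DP in each of the three settings. Let $p:\mathbb R^r\to\mathbb R^r$ be bounded, with a bounded Lipschitz derivative, and put
$$\hat t=t+Z+2Vh\,p\big(h(t+Z)\big). \tag{B.1}$$
Expanding $p$ about $ht$ gives, uniformly in $t$,
$$\mathrm E\|\hat t-t\|_2^2=rV+4V^2h^2(\|p\|_2^2+\operatorname{div}p)(ht)+O(h^3). \tag{B.2}$$

Fix $\eta>0$ and dilate $\Omega$ by $1+\eta$ about an interior point. Let $u$ be the positive principal Dirichlet eigenfunction of the dilated set. It is smooth and positive in a neighborhood of $\Omega$. Choose a smooth, compactly supported $p$ equal to $\nabla u/u$ near $\Omega$. On $\Omega$,
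$$\|p\|_2^2+\operatorname{div}p=\Delta u/u=-\Lambda(\Omega)/(1+\eta)^2.$$
Projecting $\hat t$ onto $N\Omega$ does not increase its error. Letting $n\to\infty$ and then $\eta\to0$ proves the upper bounds.

**Lower bounds.** In each setting, a mechanism induces private families.

- For a proportion, use the data sets whose first $j$ records are ones and whose other records are zeros.
- For a mean, any two sums $a\le a'\le a+1$ in $[0,n]$ occur on neighboring data sets: let the common records sum to $\min(a,n-1)$. A statistic-based mechanism is therefore a private family on $[0,N]$.
- For counts, restrict to a lattice line parallel to coordinate $j$ and keep only the output $Y_j$. By convexity, the admissible points on this line form an interval.

Fix a smooth $\varphi\ge0$, not identically zero, with compact support in the interior of $\Omega$. Let $\omega(t)=\{\varphi(ht)+h\}^2$, and let $R(t)$ be the total MSE.

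Apply Lemma A.3 on each line parallel to coordinate $j$, using $z^2\ge\ell(z)$. Its constants are uniform over the lines. Give each line weight $\epsilon^{r-1}$, so that their total weight is $O(h^{1-r})$. Summing over lines and over $j$ gives
$$h^r\int\omega(R-rV)\ge-4V^2h^2\Big\{\int\|\nabla\varphi\|_2^2+o(1)\Big\},$$
where the left integral is over $N\Omega\cap\mathcal X^r$. Also, $h^r\int\omega\to\int\varphi^2$. A supremum is at least a weighted average, so optimizing over $\varphi$ proves Propositions 1(a), 1(b) and 2.

**Proof of Proposition 1(c).** Let $u(x)=\sin(\pi x)$. Write the bias in the scaled units as $Vh\tilde\beta(ht)$, so that $\tilde\beta=\beta_n/\sigma^2$. Put $\langle f,\tilde\beta\rangle=h\int_If(ht)\tilde\beta(ht)\,dt$, with $I=[0,N]\cap\mathcal X$.

Fix a smooth $g$ with compact support in $(0,1)$. Choose a smooth $\varphi\ge0$ with compact support in $(0,1)$ that equals $u$ near the support of $g$. Set
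$$g_h=g\varphi^2/(\varphi+h)^2,\qquad J(t)=t+Vhg_h(ht).$$
Then $g_h\to g$ in $C^1$. The MSE for the target $J$ is
$$R(t)+V^2h^2(g_h^2-2g_h\tilde\beta)(ht).$$
This is at most $V+o(1)$, since the bias is at most $\sqrt R$ in absolute value.

Apply Lemma A.4 with $k=g'$, and use $R\le V-(4\pi^2-o(1))V^2h^2$. After an integration by parts,
$$\limsup 2\langle gu^2,\tilde\beta\rangle\le\int g^2u^2+4\int guu'+4\int(\varphi'^2-\pi^2\varphi^2).$$
The last term tends to zero as $\varphi\to u$ in $H^1$. Replace $g$ by $\pm\tau g$, divide by $\tau$, and let $\tau\downarrow0$. This gives $\langle gu^2,\tilde\beta\rangle\to2\int guu'$. Every test function has the form $gu^2$, and $2u'/u=2\pi\cot(\pi x)$. ∎

## C Proof of Proposition 3

Let $s$ denote $n$ times the sample variance or covariance. Put $\theta=2$ for the variance and $\theta=1$ for the covariance. Define
$$D_+(u)=\Big(1-\frac{|u|-1}{n}\Big)^\theta,\qquad
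D_-(u)=1-\frac{\theta|u|}{n}-18\Big(\frac1n+\frac{u^2}{n^2}\Big).$$

**Lemma C.1.** For attributes in $[0,1]$ and large $n$, the following hold.

(i) If $s,s'$ occur on neighboring data sets, then $|s-s'|\le D_+(u)$ for every $u$ between them.

(ii) Let $s,s'\in[-n/8,n/8]$, both nonnegative in the variance case. If $|s-s'|\le D_-(u)$ for some $u$ between them, then $s,s'$ occur on some pair of neighboring data sets.

*Proof.* Fix $n-1$ records, with means $\bar x,\bar y$, and let $(x,y)$ be the remaining record. Then
$$s=s_0+(x-\bar x)(y-\bar y),\qquad s_0=\frac n{n-1}\sum_{i=1}^{n-1}x_i(y_i-\bar y).$$
For the variance, the two coordinates of each record are equal.

(i) Reflecting or exchanging attributes changes at most the sign of $s$. We may thus assume that $m:=\bar x\le\bar y\le1/2$. As the last record varies, the product ranges over $[0,(1-m)^2]$ for the variance. For the covariance, it ranges over $[-(1-m)\bar y,(1-m)(1-\bar y)]$. Hence $|s-s'|\le(1-m)^\theta$. Since $|s_0|\le nm$ and $|u-s_0|\le1$, we have $m\ge(|u|-1)/n$.

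(ii) Suppose first that $0\le s\le s'$. For $0\le a\le(n-1)/2$, let the fixed records have equal coordinates. Take $\lfloor a\rfloor$ of them to be one, one to be $a-\lfloor a\rfloor$, and the rest to be zero. Then $m=a/(n-1)$ and $s_0\ge nm(1-m)-1/2$.

Varying the last record sweeps out an interval of length $(1-m)^\theta$. Its left endpoint is $s_0$ for the variance and $s_0-m(1-m)$ for the covariance. This endpoint is continuous in $a$, vanishes at $a=0$, and is at least $nm(1-m)-1$. It therefore equals $s$ for some $a$.

For that $a$, we have $m(1-m)\le\zeta:=(s+1)/n$. Since $m\le1/2$, this gives $m\le\zeta+4\zeta^2$. Consequently
$$(1-m)^\theta\ge1-\theta m\ge D_-(s)\ge D_-(u),$$
and the interval contains $s'$.

For the covariance, nonpositive pairs follow by reflecting one attribute. If $s<0<s'$, then $s'-s\le1$. Take all fixed records to be $(0,-s)$. The last record $(1,y)$ then produces every value in $[s,s+1]$. ∎

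**Changes of variable.** For parts (b) and (c), let $T_\pm(s)=\int_0^sdu/D_\pm(u)$. Define $T_+$ on the public range $|s|\le n^2/\{4(n-1)\}$ and $T_-$ on $|s|\le n/8$, with $s\ge0$ for the variance. On these ranges, $D_\pm$ lie between positive constants for large $n$.

By Lemma C.1(i), $T_+$ has sensitivity at most one. By Lemma C.1(ii) and the mean value theorem, values with $|T_-(s)-T_-(s')|\le1$ occur on neighboring data sets. Put $H=T_+^{-1}$ and $J=T_-^{-1}$.

For part (a), a data set with $j$ ones has $s=j(n-j)/(n-1)$. Put $H(t)=J(t)=t(n-t)/(n-1)$ on $[0,n/2]$. The statistic $T_+=\min(j,n-j)$ is integer-valued and has sensitivity one.

In all cases, $H'$ is bounded, nonnegative and nonincreasing in $|t|$. Both $H'$ and $J'$ equal $1-\theta|t|/n+O(1/n+t^2/n^2)$. For (b) and (c), this follows from $H'=D_+\circ H$ and $J'=D_-\circ J$.

Now multiply $s$ and $t$ by $\epsilon$ to return to the units of Appendix A, keeping the names of these functions. Choose
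$$h^3=\frac{\theta}{2VN}.$$
Uniformly for bounded $|ht|$,
$$H'(t),\ J'(t)=1-2Vh^2|ht|+o(h^2). \tag{C.1}$$

Let $\mathcal D=(0,\infty)$ and $\Lambda=|a_1|$ for the variance. Let $\mathcal D=\mathbb R$ and $\Lambda=|a_1'|$ for the covariance. The function $u(x)=\mathrm{Ai}(|x|-\Lambda)$ is positive on $\mathcal D$ and solves $-u''+|x|u=\Lambda u$. It decays at infinity and, in the variance case, vanishes at zero. It is therefore the ground state, and
$$\Lambda=\inf_\varphi\frac{\int(\varphi'^2+|x|\varphi^2)}{\int\varphi^2}, \tag{C.2}$$
over nonzero smooth $\varphi\ge0$ with compact support in $\mathcal D$.

We show that the scaled minimax MSE is $V-(4\Lambda+o(1))V^2h^2$. This proves the proposition, because $Vh^2=(\theta\sigma/2)^{2/3}$.

**Lower bound.** In (b) and (c), the output laws at the values $J(t)$ form a private family. In (a), the same holds on the chain of binary data sets used in Appendix B. We may assume that the worst-case MSE is at most $V$, since otherwise there is nothing to prove.

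Fix $\varphi$ as in (C.2). Since $1/h=O(N^{1/3})$, the support of $\varphi(h\,\cdot)$ lies in the domain of $J$ for large $n$. By (C.1), Lemma A.4 applies with $k(x)=-2|x|$. It gives
$$\sup R\ge V-4V^2h^2\Big\{\frac{\int(\varphi'^2+|x|\varphi^2)}{\int\varphi^2}+o(1)\Big\}.$$
Now use (C.2).

**Upper bound.** Fix $\eta>0$. Let $p_0$ be the logarithmic derivative of $\mathrm{Ai}(x-\Lambda+\eta)$ for the variance, and of $\mathrm{Ai}(|x|-\Lambda)$ for the covariance. On the closure of $\mathcal D$, the derivative $p_0'$ is locally Lipschitz, and
$$p_0^2+p_0'\le|x|-\Lambda+\eta.$$
The standard expansion $\mathrm{Ai}'(x)/\mathrm{Ai}(x)=-\sqrt x+O(1/x)$ and the Airy equation imply that $p_0'\to0$ at infinity. Choose $X$ such that $|p_0'|\le\eta$ for $|x|\ge X$.

Let $\xi$ be smooth and odd, with $0\le\xi'\le1$, equal to the identity on $[-X,X]$, and constant on $[X+1,\infty)$. Put $p=p_0\circ\xi$. In the variance case, extend $p$ smoothly to the left so that it is constant for $x\le-1$. Then $p$ is bounded and has a bounded Lipschitz derivative. On the closure of $\mathcal D$,
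$$p^2+p'=(p_0^2+p_0')\circ\xi+(\xi'-1)\,p_0'\circ\xi\le\min(|x|,X+1)-\Lambda+2\eta. \tag{C.3}$$

Apply (B.1), with the present $h$ and $p$, to the statistic $t=T_+$. Move $\hat t$ to the nearest point in the domain of $H$, and release its image under $H$. This mechanism is $\epsilon$-DP and respects the bounds.

Since $H'$ is bounded, the event $|Z|>M=h^{-1/4}$ contributes $o(h^2)$ to the MSE. On its complement, $|\hat t-t|\le M+1$. By (C.1) and the monotonicity of $H'$, the value of $H'^2$ between $t$ and the moved $\hat t$ is then at most
$$1-4Vh^2\min(|ht|,X+1)+o(h^2),$$
uniformly in $t$. Multiplying by (B.2) and using (C.3), we find that the MSE is at most
$$V-4(\Lambda-2\eta)V^2h^2+o(h^2)$$
on every data set. Letting $n\to\infty$ and then $\eta\to0$ completes the proof. ∎
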